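# Phase Transitions in Optimal Consumption with Power-Law Memory

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study optimal consumption for Hindy–Huang–Kreps preferences when past consumption is weighted by $t^{-\rho}e^{-\beta t}$, $0<\rho<1$. For $\rho>1/2$ we show that optimal consumption occurs at rates. This holds for felicity functions satisfying a curvature bound, in every market with convex portfolio constraints and nonnegative interest. For quadratic felicity the threshold is sharp: if $\rho<1/2$ and state prices are exponential Lévy with a Brownian component, consumption is confined to a closed Lebesgue null set. For quadratic felicity in the Black–Scholes market we also compute the correlation dimension of optimal consumption. It equals $\min\{1,\max\{1/2,2\rho\}\}$, where we assume $\beta=0$ if $\rho<1/4$.

*Key words and phrases.* Hindy–Huang–Kreps preferences, singular control with memory, comparison principle, nonlocal Dirichlet form, Hausdorff dimension

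# Introduction

Hindy, Huang, and Kreps (1992) proposed to derive utility from a weighted average of past consumption, the *level of satisfaction*, so that consumption at nearby dates becomes substitutable. The resulting behavior is striking. With exponential weights and Brownian prices, the investor consumes only at the record times of a Brownian motion with drift, a set of dimension $1/2$; see Hindy and Huang (1993). Bank and Riedel (2001) solved the problem for Lévy prices. They found consumption at rates, in gulps, or in singular form, according to the driving noise.

Bank and Riedel prove existence and first-order conditions for general continuous weights, but their description of optimal plans needs exponential ones. The same restriction underlies the applications to consumption of the representation theorem of Bank and El Karoui (2004) and the duality theory of Bank and Kauppila (2017), as well as the path properties in Li and Riedel (2024). This leaves a basic question. Is singular consumption a consequence of local substitution and Brownian risk, or does it depend on how the investor forgets?

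We answer this question for the weights $t^{-\rho}e^{-\beta t}$, of which the exponential weight is the case $\rho=0$. For $\rho>0$ the state variable is the entire consumption history, and no explicit solution is at hand.

Our first result, Theorem 2.1, allows for incomplete markets and convex constraints. It requires nonnegative interest and a lower bound on the curvature of the felicity function. Optimal plans then have no gulps, even at price shocks, and for $\rho>1/2$ they are absolutely continuous. Thus local substitution is compatible with consumption at rates, whatever the source of risk.

The other results concern quadratic felicity, the benchmark used by Heaton (1993) to study time-nonseparable preferences. Theorem 3.3 shows that for $\rho<1/2$ consumption is purely singular whenever the Lévy process driving prices has a Brownian component. Theorem 4.1 finds a second transition at $\rho=1/4$. For quadratic felicity, $\beta=0$, and the Black–Scholes market, the picture is as follows.

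| Memory exponent | Optimal consumption | Correlation dimension |
|---|---|---|
| $0<\rho\le 1/4$ | singular | $1/2$ |
| $1/4<\rho<1/2$ | singular | $2\rho$ |
| $1/2<\rho<1$ | at rates | $1$ |

In the middle regime, consumption is singular but puts no mass on any set of dimension $1/2$. Hence it is not of the Brownian local time type familiar from singular control. We do not decide whether consumption is singular at $\rho=1/2$.

Optimality conditions for singular control of Volterra equations are given by Agram, Labed, Øksendal, and Yakhlef (2019). Related quadratic problems arise with transient price impact. Gatheral, Schied, and Slynko (2012) treat deterministic ones by potential theory, and Abi Jaber and Neuman (2022) solve stochastic ones without sign constraints. Abi Jaber, De Carvalho, and Pham (2024) impose constraints on controls which are absolutely continuous by assumption. In unconstrained power-law models the solution is a fractional derivative of the signal; see, e.g., Smerlak (2026). This suggests the threshold $1/2$, but such formulae do not give increasing controls. We are not aware of earlier results on singularity or dimension for the monotone problem with these kernels.

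All our proofs compare the optimal plan with a delayed copy. For Theorem 2.1 this is a version of the classical method of difference quotients. In the quadratic case, a nonlocal Dirichlet form yields a comparison principle for cumulative consumption. Singularity then follows from a Hopf-type estimate on the random set of consumption times. Here we borrow the logarithmic test function of nonlocal regularity theory (Di Castro, Kuusi, and Palatucci (2016)) and the ground state identity (Frank and Seiringer (2008)). The exponent that emerges is the boundary exponent of the fractional Laplacian; compare Ros-Oton and Serra (2014).

Section 1 formulates the problem, and Section 2 treats general markets. Section 3 establishes the comparison principle and singularity. Section 4 computes the dimension in the Brownian case.

# 1 Formulation of the Problem

We work on a filtered probability space satisfying the usual conditions. A *plan* is an adapted, nondecreasing, right-continuous process $C$ which vanishes on $(-\infty,0)$. Fix $\rho\in(0,1)$, $\beta\ge0$, and $\delta>0$. The level of satisfaction and the expected utility of $C$ are
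$$Y(C)\triangleq k*dC,\qquad k(t)\triangleq\frac{t^{-\rho}e^{-\beta t}}{\Gamma(1-\rho)}1_{\{t>0\}},\qquad V(C)\triangleq\mathbb E\int_0^\infty e^{-\delta t}u(Y(C)(t))\,dt .$$
An investor with wealth $w>0$ maximizes $V(C)$ subject to $\Psi(C)\le w$, where $\Psi(C)\in[0,\infty]$ is the price of $C$. An *optimal plan* is a maximizer whose utility integral converges absolutely.

**Assumption 1** *The felicity function $u:[0,\infty)\to\mathbb R$ is continuous and $C^2$ on $(0,\infty)$, with $\sup_{(0,n]}u''<0$ for every $n$. The functional $\Psi$ is convex, and $\Psi(C(\cdot-h))\le\Psi(C)$ for $h>0$.*

**Remark 1.1** The superhedging price under convex constraints used by Bank and Riedel (2001) has these properties if interest is nonnegative. Since $k$ is locally integrable, weak convergence of plans on compact intervals implies $L^1_{loc}$-convergence of their levels of satisfaction. So these weights retain local substitution.

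Assumption 1 is always in force. The next two assumptions are used only where stated.

**Assumption 2** *The filtration is the augmented filtration of a Lévy process $X$ with finite Laplace exponent $\pi$. For constants $r,\theta>0$,*
$$\Psi(C)=\mathbb E\int_0^\infty\psi\,dC,\qquad \psi(t)\triangleq\exp\big(-\theta X(t)-(r+\pi(-\theta))t\big).$$

In this case we put $p(t)\triangleq e^{\delta t}\psi(t)$.

**Assumption 3** *We have $u(y)=y-y^2/2$ and $w<\bar w\triangleq(\beta+r)^{1-\rho}/r$.*

As we shall see, $\bar w$ is the price of permanent satiation, $Y\equiv1$.

**Conventions** We write $\mathbb E_S$ for conditional expectation given $\mathcal F_S$, and $\lesssim$ for inequality up to a constant. We use two standard facts on a finite measure $\nu$ on $\mathbb R$ and $d\in(0,1)$; see Mattila (1995), Chapters 6, 8, and 12.

- **(D1)** The energy $\iint|t-s|^{-d}\,d\nu\,d\nu$ equals $c_d\int|\hat\nu(\xi)|^2|\xi|^{d-1}d\xi$. If it is finite, $\nu$ charges no set of Hausdorff dimension less than $d$.
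- **(D2)** The set $\{t:\limsup_{\ell\downarrow0}\ell^{-d}\nu([t,t+\ell])>0\}$ has Hausdorff dimension at most $d$.

**Lemma 1.2** *The class of levels of satisfaction is closed under almost sure $L^1_{loc}$-convergence and under taking minima. It contains every nonnegative, nondecreasing adapted process on $[0,\infty)$.*

Proof: Let $\Pi(ds)\triangleq\frac{1-\rho}{\Gamma(\rho)}s^{\rho-2}e^{-\beta s}ds$ and $\bar k(t)\triangleq\beta^{1-\rho}+\Pi((t,\infty))$ for $t>0$. Laplace transforms show $\bar k*k=1$. Hence an adapted, locally integrable $Y$ is a level of satisfaction if and only if $\bar k*Y$ is almost everywhere equal to a nondecreasing function, which is then the plan. This proves all claims except the one on minima.

If $Y$ is locally Lipschitz and vanishes on $(-\infty,0]$, then
$$(\bar k*Y)'(t)=\beta^{1-\rho}Y(t)+\int_0^\infty\big(Y(t)-Y(t-s)\big)\,\Pi(ds).$$
If this is nonnegative for $Y_1$ and $Y_2$, it is nonnegative for $Y_1\wedge Y_2$. The general case follows by one-sided mollification. □

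**Lemma 1.3** *Let Assumption 2 hold.*

*(i) If $u$ is increasing and $u'(\infty)=0$, every optimal plan has a locally bounded level of satisfaction.*

*(ii) Under Assumption 3 there is a unique optimal plan $C$. It maximizes $\Lambda\triangleq V-M\Psi$ for some $M>0$, and*
$$Y(C)\le1\ \text{ a.e.},\qquad C(t+h)-C(t-)\le1/k(h).\tag{1}$$

Proof: As $e^{rt}\psi(t)$ is a martingale, Fubini's theorem gives
$$\Psi(C)=(\beta+r)^{1-\rho}\,\mathbb E\int_0^\infty\psi\,Y(C)\,dt.$$
Under Assumption 3, we therefore project the constant $1$ onto a convex subset of $L^2(e^{-\delta t}dt\otimes\mathbb P)$. This subset is closed by Lemma 1.2 and Fatou's lemma, which gives existence and uniqueness.

In both cases some plan of finite price is better than the optimal one. So the concave value function has a supergradient $M>0$ at $w$, and the optimal plan maximizes
$$\Lambda(C)=\mathbb E\int_0^\infty e^{-\delta t}\big\{u(Y)-M(\beta+r)^{1-\rho}p\,Y\big\}\,dt .$$
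Let $L$ be the running supremum of the pointwise maximizer of the integrand over $Y\ge0$. It is finite, and $L\le1$ in case (ii). By Lemma 1.2, $Y\wedge L$ is a level of satisfaction. It strictly improves the integrand on $\{Y>L\}$, so $Y\le L$ almost everywhere. The second bound in (1) follows because $k$ decreases. □

Thus the quadratic felicity is used only where it increases. By Lemma 1.2, the same plan is optimal for the nondecreasing felicity $u(y\wedge1)$.

# 2 Consumption at Rates

**Theorem 2.1** *Let $C$ be an optimal plan. Suppose that either*

*(a) $-u''(y)\ge c(1+y)^{\alpha-2}$ for some $c,\alpha>0$, or*

*(b) Assumption 2 holds, $u$ is increasing, and $u'(\infty)=0$.*

*Then, almost surely, $C$ is continuous and $dC$ charges no set of Hausdorff dimension less than $\min\{2\rho,1\}$. If $\rho>1/2$, then $C$ is almost surely absolutely continuous, with a locally square-integrable rate.*

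Condition (a) covers quadratic felicity and the power felicities $y^\alpha/\alpha$ with $0<\alpha<1$.

Proof: We may assume $u(0)=0$. Put $Y\triangleq Y(C)$ and $Y_h\triangleq Y(\cdot-h)$. The delayed plan $C(\cdot-h)$ is feasible and has utility $e^{-\delta h}V(C)$. Its average with $C$ is also feasible, whence
$$\mathbb E\int_0^\infty e^{-\delta t}\Big\{u\Big(\frac{Y+Y_h}2\Big)-\frac{u(Y)+u(Y_h)}2\Big\}dt\le\frac{1-e^{-\delta h}}2V(C)\lesssim h.\tag{2}$$
The term in braces is at least $|Y-Y_h|^2/8$ times the infimum of $-u''$ between $Y$ and $Y_h$.

We claim that $Y$ almost surely belongs to the Sobolev space $H^s_{loc}(\mathbb R)$ for all $s<1/2$. In case (b), $Y$ is locally bounded, and it suffices to integrate (2) against $h^{-1-2s}dh$ over $(0,1)$.

In case (a) we may take $\alpha\le1$. With $F\triangleq(1+Y)^{\alpha/2}$, the term in braces dominates a multiple of $|F-F_h|^2$. The same integration gives $F\in H^s_{loc}$ for all $s<1/2$. By Sobolev embedding, all powers of $F$ are locally integrable. Since
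$$|Y-Y_h|\lesssim|F-F_h|^{1-\varepsilon}(F+F_h)^{2/\alpha-1+\varepsilon},$$
Hölder's inequality yields $\|Y-Y_h\|_{L^2(0,T)}=O(h^s)$ for all $T$ and all $s<1/2$. This proves the claim.

By the proof of Lemma 1.2, $e^{-t}dC$ is obtained from $e^{-t}Y$ by a convolution operator supported on $[0,\infty)$, with Fourier multiplier $(\beta+1+i\xi)^{1-\rho}$. Cutting off $Y$ smoothly after time $T$ does not change the result before $T$. Hence $dC\in H^s_{loc}$ for all $s<\rho-1/2$.

If $\rho>1/2$, this gives $dC\in L^2_{loc}$. In general, (D1) shows that smooth localizations of $dC$ have finite energy for every $d<\min\{2\rho,1\}$. In particular, they have no atoms. □

# 3 Singular Consumption in the Quadratic Case

Throughout this section, Assumptions 2 and 3 hold, $\rho<1/2$, and $C$ is the optimal plan.

## 3.1 First-Order Conditions

For $s,t\in\mathbb R$ put
$$G(s,t)\triangleq\int e^{-\delta x}k(x-s)k(x-t)\,dx=e^{-\delta(s\vee t)}g(|t-s|).$$
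Writing $k$ as a mixture of exponentials, we find
$$g(x)=\frac1{\Gamma(\rho)\Gamma(1-\rho)}\int_\beta^\infty e^{-zx}(z-\beta)^{\rho-1}(z+\beta+\delta)^{\rho-1}dz .\tag{3}$$
Thus $g$ is bounded and $|g'(x)|\lesssim1+x^{-2\rho}$. The function $J\triangleq g''-\delta g'$ is positive and decreasing, and $J(x)\sim c_\rho x^{-1-2\rho}$ as $x\downarrow0$. For $0<x\le1$ we have
$$|G(t+x,s)-G(t,s)|\lesssim e^{-\delta(s\vee t)}\min\big\{x^{1-2\rho},\ x(1+|t-s|^{-2\rho})\big\}.\tag{4}$$

Let $\mathcal B$ be the class of right-continuous processes which are constant on $(-\infty,0)$ and whose variation on $[0,t]$ is at most a deterministic multiple of $1+t$. By (1), $C\in\mathcal B$.

Put $j(s,t)\triangleq e^{-\delta(s\vee t)}J(|t-s|)$. Off the diagonal, $j=-\partial_s\partial_tG$, so $G(a,b)=\int_{-\infty}^a\int_b^\infty j(s,t)\,dt\,ds$ for $a\le b$. For $f,\varphi\in\mathcal B$, Fubini's theorem now gives
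$$\mathcal E(f,\varphi)\triangleq\iint G\,df\,d\varphi=\iint_{s<t}j(s,t)\big(f(t)-f(s)\big)\big(\varphi(t)-\varphi(s)\big)\,ds\,dt.\tag{5}$$
We write $\mathcal E(f)\triangleq\mathcal E(f,f)$ and $\langle x\rangle\triangleq(x\wedge1)^{1-2\rho}$. By (4),
$$\mathcal E(1_{[a,b)})\lesssim e^{-\delta a}\langle b-a\rangle\qquad(0\le a\le b\le\infty).\tag{6}$$

With $\kappa\triangleq(\beta+\delta)^{\rho-1}$, define
$$\Phi(t)\triangleq\kappa e^{-\delta t}-\int G(t,s)\,dC(s),\qquad Z(t)\triangleq M\psi(t)-\mathbb E_t\Phi(t),$$
where we use the right-continuous optional projection. So $Z$ is the excess of price over marginal utility. Let
$$\mathcal K\triangleq\{t\ge0:Z(t)=0\},\qquad D(t)\triangleq\inf\{s\ge t:s\in\mathcal K\}.$$
By right-continuity, $D(t)\in\mathcal K$ whenever it is finite, and $\overline{\mathcal K}\setminus\mathcal K$ is countable.

The following are the Kuhn–Tucker conditions of Bank and Riedel (2001) in our setting.

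**Lemma 3.1** *We have $Z\ge0$, and $dC$ is carried by $\mathcal K$. For every plan $C'\in\mathcal B$,*
$$\Lambda(C)-\Lambda(C')=\mathbb E\int Z\,dC'+\tfrac12\mathbb E\,\mathcal E(C-C').\tag{7}$$

Proof: Expanding the square gives (7) with $dC'-dC$ in place of $dC'$. Take $C'=C+\varepsilon1_A1_{[t,\infty)}$ with $A\in\mathcal F_t$ and let $\varepsilon\downarrow0$. This gives $Z\ge0$. Taking $C'=(1\pm\varepsilon)C$ gives $\mathbb E\int Z\,dC=0$. □

## 3.2 A Comparison Principle

Let $\sigma\le S$ be bounded stopping times. Delete the interval $(\sigma,S]$ from the path of $X$:
$$\hat X(t)\triangleq X(t\wedge\sigma)+X(S+(t-\sigma)^+)-X(S).$$
By the strong Markov property, $\hat X$ has the law of $X$. Regarding $C$ and $Z$ as functionals of the path, put
$$\tilde C(t)\triangleq C[\hat X](t-S+\sigma),\qquad\tilde Z(t)\triangleq e^{-\delta(S-\sigma)}Z[\hat X](t-S+\sigma).$$
Then $\tilde C(t)=C(t-S+\sigma)$ for $t\le S$, and $\tilde Z(S)=e^{-\delta(S-\sigma)}Z(\sigma)$. On $[S,\infty)$ both processes are adapted, $\tilde Z\ge0$, and $\tilde Z\,d\tilde C=0$. Independence of increments and the identity $G(s+x,t+x)=e^{-\delta x}G(s,t)$ give
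$$\tilde Z(t)=M\frac{p(\sigma)}{p(S)}\psi(t)-\kappa e^{-\delta t}+\mathbb E_t\int G(t,s)\,d\tilde C(s)\qquad(t\ge S).\tag{8}$$

**Lemma 3.2** *Let $v\triangleq C-\tilde C$. For every adapted $\varphi\in\mathcal B$ vanishing before $S$,*
$$\mathbb E_S\int(Z-\tilde Z)\,d\varphi=\mathbb E_S\,\mathcal E(v,\varphi)-rM\Big(\frac{p(\sigma)}{p(S)}-1\Big)\mathbb E_S\int\psi\varphi\,dt.\tag{9}$$
*On $\{p(S)\le p(\sigma)\}$ we have $v\ge0$ and*
$$Z(S)\lesssim\big(C(S)-C(\sigma)\big)\,\mathbb E_S\langle D(S)-S\rangle.\tag{10}$$

Proof: Formula (9) follows from (8) and $\psi(t)=r\,\mathbb E_t\int_t^\infty\psi\,ds$.

Work on $\{p(S)\le p(\sigma)\}$. The continuous process $v$ is nonnegative up to time $S$. For its negative part $\varphi=v^-$ we have $d\varphi=1_{\{v<0\}}(d\tilde C-dC)$, so $(Z-\tilde Z)\,d\varphi\ge0$. Hence $\mathbb E_S\mathcal E(v,v^-)\ge0$ by (9). But (5) implies $\mathcal E(v,v^-)\le-\mathcal E(v^-)$, and therefore $v^-=0$.

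Next take $\varphi=1_{[S,D(S))}$. The left side of (9) is at least $Z(S)-\tilde Z(S)$. On $[S,D(S))$ the plan $C$ is constant, so $v\le v(S)=C(S)-C(\sigma)$ there. Elsewhere $v\ge0$. Hence $\mathcal E(v,\varphi)\le v(S)\,\mathcal E(\varphi)$ by (5), and (6) gives
$$Z(S)-\tilde Z(S)\lesssim\big(C(S)-C(\sigma)\big)\,\mathbb E_S\langle D(S)-S\rangle.$$
This is (10) when $\sigma\in\mathcal K$, since then $\tilde Z(S)=0$. *Estimate (10) is asserted, and will be used, only under this additional condition $\sigma\in\mathcal K$.* □

## 3.3 Singularity of the Optimal Plan

**Theorem 3.3** *Let Assumptions 2 and 3 hold. Suppose that for some $\gamma\in[1/2,1)$,*
$$\limsup_{\ell\downarrow0}\mathbb P[X(\ell)\ge\ell^\gamma]>0.$$
*If $\rho<1-\gamma$, the support of $dC$ almost surely has Lebesgue measure zero. In particular, this holds for all $\rho<1/2$ if $X$ has a Brownian component.*

The idea is as follows. If $\mathcal K$ has only small gaps, a price drop of size $\ell^\gamma$ forces consumption of order $\ell^{\gamma+\rho}$ within time $\ell$. At a typical time, however, only $O(\ell)$ is consumed. We first quantify the gaps.

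**Lemma 3.4** *The functions $e(t,b)\triangleq b^{2\rho-1}\,\mathbb E[\langle D(t+b)-t-b\rangle;\,t\in\mathcal K]$, $0<b\le1$, are bounded in $L^1_{loc}(dt)$ and tend to zero there as $b\downarrow0$.*

Proof: Let $r_i$ be the lengths of the components of $[0,\infty)\setminus\overline{\mathcal K}$ starting in $[0,T+1]$. The set of $t\in\mathcal K$ for which $t+b$ lies in the $i$th component has measure at most $b\wedge r_i$. Thus
$$\int_0^Te(t,b)\,dt\le\mathbb E\sum_ib^{2\rho-1}(b\wedge r_i)\langle r_i\rangle .$$
Each summand tends to zero and is at most $r_i\wedge1$. As $\sum_ir_i\wedge1\le T+2$, dominated convergence applies. □

**Proof of Theorem 3.3** It suffices to show that $\mathcal K$ is almost surely a null set. Suppose it is not.

1. *Choice of a starting time.* Let $\ell\downarrow0$ along a sequence with $\inf\mathbb P[X(\ell)\ge\ell^\gamma]>0$. By Lemma 3.4, we can pass to a subsequence and find $t_0$ such that $\mathbb P[t_0\in\mathcal K]>0$, the function $\mathbb EC(\cdot)$ is differentiable at $t_0$, and
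$$\int_\ell^1e(t_0,b)\,\frac{db}b=o(\log(1/\ell)).\tag{11}$$
Apply Section 3.2 with $\sigma=t_0$ and $S=t_0+\ell$. Let $\mathbf E$ be expectation conditional on the event
$$\{t_0\in\mathcal K,\ X(S)-X(t_0)\ge\ell^\gamma\}\in\mathcal F_S.$$
Its probability is bounded away from zero. On it, $\tilde Z(S)=0$ and $p(\sigma)/p(S)-1\ge\theta\ell^\gamma/2$ for small $\ell$.

We now measure time from $S$, which only multiplies $\mathcal E$ by $e^{-\delta S}$, and put
$$v(t)\triangleq\ell+C(S+t)-\tilde C(S+t)\ge\ell,\qquad m(t)\triangleq\mathbf E\log v(t).$$
For $\ell\le t\le1$ we have $v(t)\le t+C(t_0+2t)-C(t_0)$. Hence, by Jensen's inequality,
$$m(t)\le\log t+O(1)\qquad(\ell\le t\le1).\tag{12}$$

2. *A logarithmic test function.* For $\ell<b\le1/2$, let $I\triangleq[b,D(S+b)-S)$ and $\varphi\triangleq(1_{[0,b)}+1_I)/v$. This process increases only where $\tilde Z=0$ and decreases only where $Z=0$. So the left side of (9) is nonnegative. Since $v>0$, formula (5) gives $\mathcal E(v,1_I/v)\le\mathcal E(1_I)$. Using (6), we obtain constants $c,K>0$ such that
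$$\mathbf E\,\mathcal E(v,1_{[0,b)}/v)\ge c\,\ell^\gamma\,\mathbf E\int_0^b\frac{\psi(S+t)}{v(t)}dt-Kb^{1-2\rho}e(t_0,\ell+b).\tag{13}$$

Fix $\eta\in(0,1)$. Choose $t_1\le1/2$ such that $J(x)/(c_\rho x^{-1-2\rho})\in[1-\eta,1+\eta]$ for $x\le2t_1$. Put
$$N\triangleq\log(t_1/\ell),\qquad\chi(t)\triangleq(t\vee\ell)^{2\rho-1}1_{[0,t_1)}(t).$$
Expanding the products shows
$$\mathcal E(v,\chi/v)=\mathcal E(\sqrt\chi)-\iint_{s<t}jQ,\qquad Q(s,t)\triangleq\bigg(\sqrt{\chi(s)\frac{v(t)}{v(s)}}-\sqrt{\chi(t)\frac{v(s)}{v(t)}}\bigg)^2.$$
Integrate (13) against $-d\chi(b)$ over $(\ell,t_1]$. By (11), this yields
$$\mathbf E\iint_{s<t}jQ+c\,\ell^\gamma\,\mathbf E\int\frac{\chi(t)\psi(S+t)}{v(t)}dt\le\mathcal E(\sqrt\chi)+o(N).\tag{14}$$

3. *The right side of (14).* For $z\ge0$ define
$$F(z)\triangleq\int_0^\infty\frac{4\sinh^2(zy/2)}{(2\sinh(y/2))^{1+2\rho}}\,dy\in[0,\infty].$$
Then $F(1/2)<\infty$, and $F(z)>F(1/2)$ for $z>1/2$. The difference of the integrands for $z=1/2$ and $z=1/2-\rho$ has the primitive $\rho^{-1}(\cosh(\rho y)-1)(2\sinh(y/2))^{-2\rho}$. Hence
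$$F(1/2)=F(1/2-\rho)+1/(2\rho).$$

Now split the integral (5) for $\mathcal E(\sqrt\chi)$. Substituting $s=e^x$ and $t=e^{x+y}$ shows that the region $\ell\le s<t<t_1$ contributes at most $(1+\eta)c_\rho NF(1/2-\rho)$. The region $-t_1\le s<0\le t<t_1$ contributes at most $(1+\eta)c_\rho N/(2\rho)+O(1)$. The region $0\le s<\ell\le t<t_1$ contributes $O(1)$ by scaling. The remaining regions contribute $O(1)$ because $0<2\rho<1$. Therefore
$$\mathcal E(\sqrt\chi)\le(1+\eta)c_\rho NF(1/2)+O(1).\tag{15}$$

4. *The left side of (14).* Fix $y>0$. By (15), the second term in (14) is $O(N)$. Since $\mathbf E|\log\psi(S+t)|$ is bounded for $t\le1$, Jensen's inequality gives
$$\frac1y\int_{\log t_1-y}^{\log t_1}m(e^x)\,dx\ge\gamma\log\ell-O(\log N).$$
Together with (12), telescoping yields
$$\int_{\log\ell}^{\log t_1-y}\big(m(e^{x+y})-m(e^x)\big)dx\ge(1-\gamma)yN-o(N).\tag{16}$$
By the substitution of Step 3, the first term in (14) is at least
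$$(1-\eta)c_\rho\int_0^N\int_{\log\ell}^{\log t_1-y}\mathbf E\Big[4\sinh^2\Big(\tfrac12\log\frac{v(e^{x+y})}{v(e^x)}+\tfrac12(\tfrac12-\rho)y\Big)\Big]\frac{dx\,dy}{(2\sinh(y/2))^{1+2\rho}}.$$
Apply Jensen's inequality in $(x,\omega)$ to the convex function $\sinh^2$, then (16), and then Fatou's lemma in $y$. After dividing (14) by $N$, we find
$$(1-\eta)F(3/2-\gamma-\rho)\le(1+\eta)F(1/2).$$
As $3/2-\gamma-\rho>1/2$, this is false for small $\eta$. □

# 4 The Dimension of Consumption in the Brownian Case

Let Assumptions 2 and 3 hold with $X=W$, a standard Brownian motion. Fix any $t_0>0$, so as to exclude the initial adjustment, and put
$$\mathcal I_d\triangleq\mathbb E\int_{t_0}^\infty\int_s^{s+1}e^{-\delta s}(t-s)^{-d}\,dC(t)\,dC(s).$$
The *correlation dimension* of the optimal plan is $\sup\{d\in(0,1):\mathcal I_d<\infty\}$.

**Theorem 4.1** *In this setting, let $d^*\triangleq\min\{1,\max\{1/2,2\rho\}\}$.*

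*(i) The correlation dimension lies between $\min\{1,2\rho\}$ and $d^*$. It equals $d^*$ if $\rho\ge1/4$ or $\beta=0$.*

*(ii) If $\beta=0$ and $\rho<1/4$, then with positive probability $dC$ charges a set of Hausdorff dimension $1/2$. Almost surely, it charges no set of smaller dimension.*

By Theorem 2.1, the first assertion in (ii) fails for every $\rho>1/4$.

## 4.1 Lower Bounds

**Lemma 4.2** *We have $\mathcal I_d<\infty$ for $d<\min\{1,2\rho\}$.*

Proof: By (1) and (2), $f\triangleq e^{-\delta t/2}Y(C)$ satisfies $\mathbb E\|f\|_{H^s}^2<\infty$ for $s<1/2$. The measure $\nu\triangleq e^{-\delta t/2}dC$ has bounded mass, and $|\hat\nu(\xi)|=|\beta+\delta/2+i\xi|^{1-\rho}|\hat f(\xi)|$. Now use (D1). □

This settles the case $\rho\ge1/2$. From now on, $\rho<1/2$.

**Lemma 4.3** *If $\beta=0$, then $\mathcal I_d<\infty$ for $d<1/2$.*

Proof: Fix a small $\varepsilon>0$. For small dyadic $h$ put $\lambda\triangleq h^{1/2-2\varepsilon}$ and $T\triangleq\delta^{-1}\log(1/h)$. We show that, outside an event of probability $O(h)$,
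$$C(t)-C(t-h)\le3\lambda\qquad(t_0\le t\le T).\tag{17}$$
With (1), this gives $\mathbb E\int_{t_0}^\infty e^{-\delta s}(C(s+h)-C(s))\,dC(s)\lesssim\lambda$. The lemma then follows by dyadic summation.

For $\beta=0$, formula (3) gives $J(x)\lesssim x^{-1-\rho}$ for $x\ge1$, and
$$j_0(t)\triangleq\int_{-\infty}^0j(s,t)\,ds\ge\delta e^{-\delta t}g(t)\gtrsim e^{-\delta t}(1+t)^{-\rho}.\tag{18}$$
By (5), $\mathcal E(f)\ge\int_0^\infty f^2j_0\,dt$ whenever $f$ vanishes on $(-\infty,0)$.

1. *Discretization.* Let $\Delta\triangleq h^n$ for a large fixed integer $n$. Let $C^\Delta$ maximize $\Lambda$ among plans which consume only on the grid $\Delta\mathbb N_0$. It exists uniquely by strong concavity and upper semicontinuity in $L^2$. The proof of Lemma 3.1 gives its first-order conditions at grid times, with a process $Z^\Delta$.

At a jump time $t$ of $C^\Delta$, these conditions imply $\int_{[0,t]}g(t-s)\,dC^\Delta(s)\le\kappa$. So each unit interval has mass at most $\kappa/g(1)$.

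Postponing the consumption of $C$ to the next grid time does not raise its price. By (4), it changes utility by $O(\Delta^{1-2\rho})$. Hence (7) yields $\mathbb E\,\mathcal E(C-C^\Delta)\lesssim\Delta^{1-2\rho}$.

If $|C-C^\Delta|>h$ at some $t\le T$, then (1) and monotonicity give $|C-C^\Delta|>h/2$ on an adjacent interval of length $\gtrsim h^{1/\rho}$. By (18), this has probability $\lesssim\Delta^{1-2\rho}h^{-4-1/\rho}$. For large $n$ we thus have, outside an event of probability $O(h)$,
$$\sup_{t\le T}|C-C^\Delta|\le h,\qquad\sup_{h\le t\le T}\Big|\frac{p(t)}{p(t-h)}-1\Big|\le h^{1/2-\varepsilon}.\tag{19}$$
The second bound is the usual Gaussian estimate.

2. *An induction step.* Put $A(s)\triangleq C^\Delta(s)-C^\Delta(s-h)$ and $\lambda_t\triangleq\lambda+t\Delta$. Fix a grid time $t\in[h,T]$ and let $q\triangleq1\wedge(p(t)/p(t-h))$. Consider the $\mathcal F_t$-event on which
$$1-q\le h^{1/2-\varepsilon},\qquad A(t-\Delta)\le\lambda_t,\qquad\int_0^t(A(s)-\lambda_t)^+j(s,x)\,ds\le\tfrac\lambda2j_0(x)\ \text{ for all }x\ge t.\tag{20}$$
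We claim that $A(t)\le\lambda_{t+\Delta}$ almost surely on this event.

Construct $\tilde C,\tilde Z$ from $C^\Delta,Z^\Delta$ as in Section 3.2, with $\sigma=t-h$ and $S=t$. Set
$$f\triangleq C^\Delta-q\tilde C-(1-q)C^\Delta(t-h)-\lambda_t,\qquad\varphi\triangleq f^+1_{[t,\infty)}.$$
Then $f\le A-\lambda_t$ on $(-\infty,t]$, with equality at $t$. The process $\varphi$ increases only at jumps of $C^\Delta$; at time $t$ this follows from $A(t-\Delta)\le\lambda_t$. It decreases only at jumps of $\tilde C$. Thus $(Z^\Delta-q\tilde Z)\,d\varphi\le0$. As $q\,p(t-h)/p(t)\le1$, formula (8) gives
$$\mathbb E_t\,\mathcal E(f,\varphi)\le(1-q)\kappa\delta\,\mathbb E_t\int e^{-\delta x}\varphi(x)\,dx.$$

On the other hand, $(f-\varphi)\varphi=0$, with $f-\varphi\le0$ on $[t,\infty)$ and $f\le-\lambda$ on $(-\infty,0)$. So (5) and (20) imply $\mathcal E(f,\varphi)\ge\mathcal E(\varphi)+\frac\lambda2\int j_0\varphi\,dx$. Since $\varphi$ is constant on $[t,t+\Delta)$, we conclude that
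$$\varphi(t)^2\int_t^{t+\Delta}j_0\,dx\le\mathbb E_t\int\Big(\kappa\delta h^{1/2-\varepsilon}e^{-\delta x}-\tfrac\lambda2j_0(x)\Big)\varphi(x)\,dx.$$
By (18), the bracket is negative for $x\le h^{-\varepsilon}$ when $h$ is small. As $\varphi(x)\lesssim1+x$, the right side is bounded above by $\exp(-\delta h^{-\varepsilon}/2)$. The integral on the left is at least a fixed power of $h$. Hence $\varphi(t)\le\Delta^2$, which is the claim.

3. *Starting the induction.* We have $\int_0^{t_0}A\,ds\lesssim h$, and $\{A>\lambda\}\cap[0,t_0]$ is covered by $O(1/\lambda)$ intervals of length $h$. For small $c>0$, the points of $[t_0/2,t_0]$ at distance at least $c\lambda$ from these intervals have measure at least $t_0/4$. Averaging over these points, we find $t_*$ with $A(t_*)\le\lambda$ and
$$\int_0^{t_*}(A(s)-\lambda)^+(t_*-s)^{-1-2\rho}ds\lesssim h\lambda^{-2\rho}=o(\lambda),$$
uniformly in $\omega$. Moreover, $j(s,x)\lesssim(t_*-s)^{-1-2\rho}j_0(x)$ for $0\le s<t_*\le x$. So the part of the integral in (20) over $[0,t_*]$ satisfies the required bound.

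The function $A$ is constant on grid cells, and Step 2 holds almost surely for all grid times at once. On the event (19), pathwise induction over the grid times after $t_*$ therefore gives $A\le\lambda_{T+\Delta}\le2\lambda$ on $[t_*,T]$. This proves (17). □

## 4.2 The Cost of Delay

Put $a(t)\triangleq(t-t_0)^+\wedge1$ and $T_h(t)\triangleq t+ha(t)$. Define the delayed plan $C^h$ by $C^h\circ T_h=C$. This plan ignores recent information, which causes a loss of first order.

**Lemma 4.4** *We have $\liminf_{h\downarrow0}\big(\Lambda(C)-\Lambda(C^h)\big)/h>0$.*

Proof: Let $\varrho\triangleq(T_h')^{-1/2}$, so that $B\triangleq\int\varrho\,d(W\circ T_h)$ is a Brownian motion. With an independent Brownian motion $B'$, put
$$W'\triangleq\int\varrho\,dB+\int\sqrt{1-\varrho^2}\,dB',\qquad\hat C(T_h(t))\triangleq\mathbb E\big[C[W'](t)\,\big|\,B\big].$$
Then $W'$ is a Brownian motion and $\hat C$ is a plan. Computing covariances shows that $W\circ T_h-W'$ is independent of $W'$. Conditioning on $W'$ therefore gives
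$$\Psi(\hat C)=\mathbb E\int e^{-rha}\psi\,dC=\Psi(C^h).$$

As a functional of $B$, the level $Y(\hat C)$ is the image of $Y(C^h)$ under the Ornstein–Uhlenbeck operator with correlation $(1+h)^{-1/2}$, acting on the increments in $[t_0,t_0+1]$. Let $\mathcal H$ be generated by the increments of $W$ outside this interval. The chaos expansion yields
$$V(\hat C)-V(C^h)\ge\frac h{2(1+h)}\,\mathbb E\int_0^\infty e^{-\delta t}\operatorname{Var}\big(Y(C^h)(t)\,\big|\,\mathcal H\big)\,dt.$$
We have $\Lambda(C)\ge\Lambda(\hat C)$, and $Y(C^h)\to Y(C)$ in $L^2$ by (4). So it remains to show that $C$ is not $\mathcal H$-measurable.

Suppose it is, and let $T>t_0+1$. Given $\mathcal H$, there is positive probability that $M\psi(t)>\kappa e^{-\delta t}$ throughout $[t_0+1,T]$. In that case $Z>0$ there, so $C(T)=C(t_0+1)$. The latter event is $\mathcal H$-measurable and hence has probability one. Thus consumption ends at $t_0+1$, and $\Phi(t)\ge\kappa e^{-\delta t}/2$ for large $t$. Then $Z(t)<0$ with positive probability, contradicting Lemma 3.1. □

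Let
$$R(t)\triangleq e^{-\delta t}+\int e^{-\delta(s\vee t)}(1+|t-s|^{-2\rho})\,dC(s).$$
By (4), the difference quotients of $\Phi$ at $t$ are $\lesssim R(t)$. Where $R(t)<\infty$, the right derivative $\Phi'(t)$ exists, and we put $\zeta(t)\triangleq-rM\psi(t)-\Phi'(t)$.

**Lemma 4.5** *If $\mathcal I_d<\infty$ for some $d\in(2\rho,1)$, then $\mathbb E\int aR\,dC<\infty$ and $\mathbb E\int a\zeta\,dC>0$.*

Proof: The first claim follows from $\mathcal I_d<\infty$ and (1), since $a(t)(t-s)^{-2\rho}\le1$ for $s<t_0<t$.

Next, $C-C^h=\int1_{[s,T_h(s))}\,dC(s)$. Let $t_0\le s<t\le s+1$. Use (6) and the Cauchy–Schwarz inequality if $t-s\le2h$, and (5) otherwise. In both cases,
$$\big|\mathcal E(1_{[s,T_h(s))},1_{[t,T_h(t))})\big|\lesssim e^{-\delta s}h^{1-2\rho+d}(t-s)^{-d}.$$
For $t>s+1$, the left side is $\lesssim h^2e^{-\delta t}$. Hence $\mathbb E\,\mathcal E(C-C^h)=o(h)$.

Finally, $\mathbb E\int Z\,dC=0$ and dominated convergence give
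$$\frac1h\mathbb E\int Z\,dC^h=\frac1h\mathbb E\int\Big\{M\psi\,(e^{-rha}-1)-(\Phi\circ T_h-\Phi)\Big\}dC\longrightarrow\mathbb E\int a\zeta\,dC.$$
By (7) and Lemma 4.4, this limit is positive. □

## 4.3 The Upper Bound

We now show that a positive drift of $Z$ forces either much consumption or long gaps. For $s\in(d^*,1)$ let
$$E_s\triangleq\Big\{t:\limsup_{\ell\downarrow0}\ell^{-s}\big(C(t+\ell)-C(t)\big)>0\Big\}.$$
By (D2), this set has Hausdorff dimension at most $s$.

**Lemma 4.6** *Let $\tau$ be a bounded stopping time. Almost surely on the event*
$$\{\tau\in\mathcal K\setminus E_s,\ \mathbb E_\tau R(\tau)<\infty,\ \mathbb E_\tau\zeta(\tau)>0\},$$
*we have $\ell^{s-1}\,\mathbb E_\tau\langle D(\tau+\ell)-\tau\rangle\to\infty$ as $\ell\downarrow0$ along dyadic values.*

Proof: The event belongs to $\mathcal F_\tau$ by right-continuity of the filtration. Fix $\eta>0$, and put $S_0\triangleq\tau+\ell/2$ and
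$$S\triangleq(\tau+\ell)\wedge\inf\{t\ge S_0:\ p(t)\ge p(\tau)\ \text{ or }\ C(t)-C(\tau)\ge\eta\ell^s\}.$$
Brownian scaling and $\tau\notin E_s$ give $\mathbb E_\tau[S-S_0]\ge(c-o(1))\ell$, with $c>0$ independent of $\eta$.

By dominated convergence, $\mathbb E_\tau[Z(S)-Z(S_0)]=\mathbb E_\tau[\zeta(\tau)(S-S_0)]+o(\ell)$. The variable $(S-S_0)/\ell$ is bounded and $\mathcal F_{\tau+\ell}$-measurable. Backward martingale convergence and $Z(S_0)\ge0$ therefore yield
$$\mathbb E_\tau[Z(S);\,S>S_0]\ge c\,\ell\,\mathbb E_\tau\zeta(\tau)-o(\ell).$$

On $\{S>S_0\}$, continuity gives $p(S)\le p(\tau)$ and $C(S)-C(\tau)\le\eta\ell^s$. Since $\tau\in\mathcal K$, we may apply (10) with $\sigma=\tau$. It shows that the left side is $\lesssim\eta\,\ell^s\,\mathbb E_\tau\langle D(\tau+\ell)-\tau\rangle$. As $\eta$ is arbitrary, the lemma follows. □

For a dyadic interval $I=[x,x+\ell)$, consider the continuous martingale
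$$N_I(t)\triangleq\mathbb E_t\langle D(x+2\ell)-x\rangle.$$
Let $\mathcal G_{s,n}$ be the optional set of all $t\in\mathcal K\cap[0,n]$ such that $N_I(t)\ge|I|^{1-s}$ for every dyadic $I\ni t$ with $|I|\le2^{-n}$.

**Lemma 4.7** *Almost surely, $\mathcal G_{s,n}$ has Hausdorff dimension at most $1-s$.*

Proof: Let $\#_\ell$ be the number of dyadic intervals of length $\ell$ which meet $\mathcal G\triangleq\mathcal G_{s,n}$. For $I=[x,x+\ell)$ with $\ell\le2^{-n}$, optional stopping at the debut of $\mathcal G\cap I$ gives
$$\ell^{1-s}\,\mathbb P[\mathcal G\cap I\ne\emptyset]\le\mathbb E\big[\langle D(x+2\ell)-x\rangle;\ \mathcal G\cap I\ne\emptyset\big].$$
Suppose $I$ meets $\mathcal G$ and $D(x+2\ell)-x>L$ for a dyadic $L\ge4\ell$. Within its dyadic ancestor of length $L$, the interval $I$ is then one of the last two intervals of length $\ell$ meeting $\mathcal G$. So there are at most $2\#_L$ such intervals.

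Summing over $I$, we find that $b(\ell)\triangleq\ell^{1-s}\,\mathbb E\#_\ell$ satisfies
$$b(\ell)\lesssim\sum_{\ell\le L\le1}L^{1-2\rho}\,\mathbb E\#_L=\sum_{\ell\le L\le1}L^{s-2\rho}\,b(L),$$
where $L$ is dyadic. Each $b(L)$ is finite, and $\sum_LL^{s-2\rho}<\infty$ because $s>2\rho$. Absorbing the small scales shows $\sup_\ell b(\ell)<\infty$. By Fatou's lemma, $\liminf_\ell\ell^{1-s}\#_\ell<\infty$ almost surely. □

**Proof of Theorem 4.1** The lower bounds are Lemmas 4.2 and 4.3. Let $\rho<1/2$, and suppose $\mathcal I_d<\infty$ for some $d\in(2\rho,1)$. We claim that, with positive probability, $dC$ charges a subset of $(t_0,\infty)$ of Hausdorff dimension at most $d^*$.

Take $s_i\downarrow d^*$ and put
$$\mathcal N\triangleq\bigcap_i\Big(E_{s_i}\cup\bigcup_n\mathcal G_{s_i,n}\Big).$$
Since $1-s_i<s_i$, (D2) and Lemma 4.7 show that $\mathcal N$ has dimension at most $d^*$.

The stopping times $\tau_c\triangleq\inf\{t:C(t)>c\}$ belong to $\mathcal K$ when finite. Change variables from $dC$ to $dc$ in Lemma 4.5. For a set of levels $c$ of positive measure, the event
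$$\{t_0<\tau_c<\infty,\ \mathbb E_{\tau_c}R(\tau_c)<\infty,\ \mathbb E_{\tau_c}\zeta(\tau_c)>0\}$$
then has positive probability. On this event, $\tau_c\in\mathcal N$ almost surely. This follows from Lemma 4.6 applied to $\tau_c\wedge n$, because $N_I(\tau)\ge\mathbb E_\tau\langle D(\tau+|I|)-\tau\rangle$ on $\{\tau\in I\}$. Integrating over $c$ proves the claim.

If $d>d^*$, the claim contradicts (D1). Hence $\mathcal I_d=\infty$ for all $d>d^*$, which completes (i).

If $\beta=0$ and $\rho<1/4$, Lemma 4.3 allows us to apply the claim with $d\in(2\rho,1/2)$. The same lemma, used for all $t_0>0$, shows by (D1) that no set of dimension below $1/2$ is charged. This proves (ii). □

**Remark 4.8** We have not settled singularity at $\rho=1/2$, or the exact dimension when $\beta>0$ and $\rho<1/4$. Extending Theorems 3.3 and 4.1 beyond quadratic felicity would require a substitute for the positivity of $j$ in (5).

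## References

ABI JABER, E., N. DE CARVALHO, AND H. PHAM (2024): "Trading with Propagators and Constraints: Applications to Optimal Execution and Battery Storage," preprint.

ABI JABER, E., AND E. NEUMAN (2022): "Optimal Liquidation with Signals: the General Propagator Case," arXiv:2211.00447.

AGRAM, N., S. LABED, B. ØKSENDAL, AND S. YAKHLEF (2019): "Singular Optimal Control of Stochastic Volterra Integral Equations," arXiv:1909.08338.

BANK, P., AND N. EL KAROUI (2004): "A Stochastic Representation Theorem with Applications to Optimization and Obstacle Problems," *Annals of Probability*, 32, 1030–1067.

BANK, P., AND H. KAUPPILA (2017): "Convex Duality for Stochastic Singular Control Problems," *Annals of Applied Probability*, 27, 485–516.

BANK, P., AND F. RIEDEL (2001): "Optimal Consumption Choice with Intertemporal Substitution," *Annals of Applied Probability*, 11, 750–788.

DI CASTRO, A., T. KUUSI, AND G. PALATUCCI (2016): "Local Behavior of Fractional $p$-Minimizers," *Annales de l'Institut Henri Poincaré C*, 33, 1279–1299.

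FRANK, R., AND R. SEIRINGER (2008): "Non-Linear Ground State Representations and Sharp Hardy Inequalities," *Journal of Functional Analysis*, 255, 3407–3430.

GATHERAL, J., A. SCHIED, AND A. SLYNKO (2012): "Transient Linear Price Impact and Fredholm Integral Equations," *Mathematical Finance*, 22, 445–474.

HEATON, J. (1993): "The Interaction Between Time-Nonseparable Preferences and Time Aggregation," *Econometrica*, 61, 353–385.

HINDY, A., AND C.-F. HUANG (1993): "Optimal Consumption and Portfolio Rules with Durability and Local Substitution," *Econometrica*, 61, 85–121.

HINDY, A., C.-F. HUANG, AND D. KREPS (1992): "On Intertemporal Preferences in Continuous Time: the Case of Certainty," *Journal of Mathematical Economics*, 21, 401–440.

LI, H., AND F. RIEDEL (2024): "Optimal Consumption for Recursive Preferences with Local Substitution under Risk," arXiv:2409.07799.

MATTILA, P. (1995): *Geometry of Sets and Measures in Euclidean Spaces.* Cambridge University Press.

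ROS-OTON, X., AND J. SERRA (2014): "The Dirichlet Problem for the Fractional Laplacian: Regularity up to the Boundary," *Journal de Mathématiques Pures et Appliquées*, 101, 275–302.

SMERLAK, M. (2026): "Optimal Trading Filters and the Value of Predictive Signals," arXiv:2610.24558.
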